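\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bsw}{B^{\text{SW}}}

\begin{document}

\title{Optimal Batch Allocation for TDMA-Based Federated Learning by Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning, devices process batches of data in parallel and then
upload their models over a shared channel. Song and Jeon proved that a step-wise batch
allocation minimizes the iteration time under time-division multiple access (TDMA), and
they determined the minimum. We give a simpler proof based on one observation: the passes
of the allocation algorithm are the time slots of an iteration, read backward. The
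optimality argument needs no sorting of batches, no scheduling recursion, no formula for
the allocation, and no case distinction. The value of the minimum follows by counting
passes. The same proof removes the assumption that the total batch size is large, and it
applies to devices with different computing speeds.
\end{abstract}

\begin{IEEEkeywords}
Batch allocation, federated learning, scheduling, TDMA, time reversal.
\end{IEEEkeywords}

\section{Introduction}
Federated learning trains a model on data that remain at local devices \cite{McMahan}. In
every iteration, each device processes a batch of its own samples and sends the updated
model to a server. On a shared wireless channel these uploads can take much of the
training time. If identical devices receive equal batches, the channel is idle while they
compute, and the devices are idle while they queue for it.

Several works reduce this waiting. For given computing times, Luo \emph{et al.} showed that
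it is optimal to upload in the order in which the devices finish \cite[Theorem~1]{Luo}.
Yang, Wang, and Huang optimized the batch sizes of heterogeneous devices that transmit on
separate sub-bands \cite{Yang}. Song and Jeon \cite{SongJeon} used unequal batches to
stagger the uploads on a single channel. Their main result, Theorem~2 together with
Proposition~1 of \cite{SongJeon}, is that a step-wise batch allocation is optimal under
time-division multiple access (TDMA).

The proof in \cite{SongJeon} is the only earlier proof of this result that we know of. It
sorts the devices by batch size and describes their upload slots by a recursion. For the
lower bound, it derives from the recursion a deadline for each device, converts the
deadlines into bounds on the batches, and sums these to reach a contradiction. For
achievability, it writes out the allocation for special values of the total batch size and
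treats the remaining values by monotonicity.

In this paper, we compare an arbitrary schedule directly with the algorithm. In a slot
that has only $j$ slots after it, at most $j$ devices can be computing, since each of them
has yet to upload. The $j$th pass of the algorithm also serves $j$ devices, or all of them
if there are fewer. Hence no schedule can do more in that slot than the algorithm does in
that pass.

Working backward from a deadline is an established idea in scheduling. Dutot \cite{Dutot}
constructed optimal schedules backward for identical tasks on chains of processors, and
Beaumont, Legrand, and Robert \cite{Beaumont} maximized the number of tasks completed by a
given time when processors share one communication port. The model, the algorithm, and the
optimal value below are due to Song and Jeon, and our lower bound counts by slots the
computing capacity that they count by devices. We make two contributions.
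\begin{itemize}
\item The passes of the step-wise algorithm are identified with time slots in reverse
order. This gives both the lower bound and a matching schedule, without computing either
the allocation or the optimal value. No earlier result is used.
\item The same argument is shown to give optimality for every total batch size and for
unequal computing speeds. Neither case is covered by the theorem in \cite{SongJeon}.
\end{itemize}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:opt} contains the
algorithm and the proof. Section~\ref{sec:example} gives an example, and
Section~\ref{sec:conclusion} closes the paper.

\section{Problem Formulation}\label{sec:model}
\subsection{Federated Learning System}
We use the system of \cite{SongJeon}, which has one server and $N$ devices. In each
iteration, device $n$ takes a gradient step on $B_n$ local samples, and the server averages
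the resulting models with weights $B_n/B$. The total batch size $B$ is a given positive
integer. A \emph{batch allocation} is a choice of nonnegative integers $B_1,\dots,B_N$ with
sum $B$.

\subsection{Minimization of Completion Time}
As in \cite{SongJeon}, the number $K$ of iterations is set by the target accuracy and does
not depend on how $B$ is divided. Its value plays no role here: the minimum completion time
is $K$ times the minimum duration of one iteration. We therefore consider a single
iteration, with time slots numbered $1,2,\dots$.

Each device processes up to $\rho$ samples per slot, where $\rho$ is a positive integer.
After computing, it needs one slot to upload, and TDMA allows one upload per slot. Thus, a
\emph{schedule} consists of a batch allocation and distinct upload slots $t_1,\dots,t_N$
such that $t_n>\lceil B_n/\rho\rceil$, that is,
\begin{align}
B_n\le\rho\,(t_n-1). \label{eq:feasible}
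\end{align}
Its \emph{iteration time} is $T=\max_n t_n$. Since the upload slots are distinct,
$T\ge N$. We minimize $T$ over all schedules.

\section{Optimal Batch Allocation}\label{sec:opt}
\subsection{Step-Wise Batch Allocation}
Algorithm~\ref{alg:sw} is the step-wise allocation of \cite{SongJeon} with step
$\Delta=\rho$.\footnote{We state the algorithm as it is used in the proof of
\cite[Theorem~2]{SongJeon}. The pseudocode printed in the arXiv version needs two small
corrections: the counter $N'$ should advance once per pass, and the inner loop should stop
once $B$ samples are assigned. As printed, it returns only six samples for $N=3$,
$\Delta=1$, and $B=7$.} It deals out the samples in passes. Pass $j$ gives $\rho$ samples
to each of the last $\min\{j,N\}$ devices, as long as samples remain, so it has room for
$\rho\min\{j,N\}$ samples. Let $P$ be the number of passes, including the last one, which
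may be incomplete.

\begin{algorithm}[t]
\caption{Step-wise batch allocation \cite{SongJeon}}\label{alg:sw}
\begin{algorithmic}[1]
\State Set $\bsw_n=0$ for all $n$.
\For{pass $j=1,2,\dots$}
  \For{$n=N,N-1,\dots,\max\{N-j+1,1\}$}
    \State Add $\min\{\rho,\,B-\sum_{l}\bsw_l\}$ to $\bsw_n$.\label{line:add}
    \State If $\sum_{l}\bsw_l=B$, \textbf{return} $\{\bsw_n\}_{n=1}^N$.
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Batch Allocation for TDMA}
We match pass $j$ with slot $T-j$, beginning with the lower bound.

\begin{proposition}\label{prop:lb}
Every schedule has iteration time $T\ge P+1$.
\end{proposition}
\begin{IEEEproof}
A device that computes in slot $T-j$ must upload in one of the last $j$ slots, so at most
$\min\{j,N\}$ devices compute in slot $T-j$. The samples processed in that slot therefore
fit into pass $j$. All computing takes place in slots $1,\dots,T-1$, so all $B$ samples fit
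into the first $T-1$ passes. Hence $P\le T-1$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every $B$, the minimum iteration time is $T^*=\max\{P+1,N\}$, and the step-wise
allocation attains it with uploads in index order. In particular, $T^*=m+N+1$ if $m\ge1$ is
an integer with
\begin{align}
\rho\Big((m-1)N+\tfrac{N(N+1)}{2}\Big)<B\le\rho\Big(mN+\tfrac{N(N+1)}{2}\Big).
\label{eq:range}
\end{align}
\end{theorem}
\begin{IEEEproof}
No schedule is shorter than $T^*$, by Proposition~\ref{prop:lb} and $T\ge N$. The algorithm
makes at most $T^*-1$ passes, and for $0\le i<N$ device $N-i$ is left out of the first $i$.
It thus receives at most $\rho(T^*-i-1)$ samples, so by \eqref{eq:feasible} it can upload in
slot $T^*-i\ge1$. These slots are distinct, and the last is $T^*$.

Finally, the two bounds in \eqref{eq:range} are the total room in the first $m+N-1$ and the
first $m+N$ passes, respectively. So \eqref{eq:range} says that $P=m+N$.
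\end{IEEEproof}

\begin{remark}
In \cite{SongJeon}, the batches are indexed in ascending order, and the devices upload in
index order, each as early as possible. This is a schedule in our sense, so the lower bound
applies to it. The step-wise batches are ascending, because a pass reaches device $n<N$
only after giving $\rho$ samples to device $n+1$. Moreover, moving the uploads in
Theorem~\ref{thm:main} to their earliest slots in the same order cannot increase $T$. Hence
Theorem~\ref{thm:main} contains both Proposition~1 and Theorem~2 of \cite{SongJeon}. It also
covers $B\le\rho N(N+1)/2$, which their hypothesis \eqref{eq:range} excludes.
\hfill$\lozenge$
\end{remark}

\subsection{Batch Allocation for Unequal Computing Speeds}
The optimality argument never evaluates a sum, so it does not depend on the speeds being
equal. Suppose that device $n$ processes $\rho_n$ samples per slot, where
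$\rho_1\le\dots\le\rho_N$ are positive integers. Replace $\rho$ by $\rho_n$ in
\eqref{eq:feasible} and in line~\ref{line:add} of Algorithm~\ref{alg:sw}, and again let $P$
be the number of passes.

\begin{corollary}\label{cor:speeds}
With unequal speeds, the minimum iteration time over all batch allocations and upload
orders is $T^*=\max\{P+1,N\}$, and the step-wise allocation attains it.
\end{corollary}
\begin{IEEEproof}
At most $\min\{j,N\}$ devices compute in slot $T-j$ of any schedule, and pass $j$ serves
the $\min\{j,N\}$ fastest devices. The samples of that slot again fit into that pass, so
$T\ge P+1$; also $T\ge N$. In the step-wise allocation, device $N-i$ receives at most
$\rho_{N-i}(T^*-i-1)$ samples and can upload in slot $T^*-i$.
\end{IEEEproof}

\section{Numerical Example}\label{sec:example}
Table~\ref{tab:example} shows the correspondence for $N=3$, $\rho=2$, and $B=15$, for which
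\eqref{eq:range} holds with $m=1$. Read from right to left, it is the run of
Algorithm~\ref{alg:sw}, which stops in pass $P=4$. Read from left to right, it is an optimal
schedule of $5$ slots, with the computation of each device drawn as late as its upload
allows. Equal batches would take $\lceil 5/2\rceil+3=6$ slots.

\begin{table}[t]
\centering
\caption{Samples per pass and per slot for $N=3$, $\rho=2$, $B=15$}
\label{tab:example}
\begin{tabular}{l|ccccc|c}
\hline
Slot & 1 & 2 & 3 & 4 & 5 & \\
Pass & 4 & 3 & 2 & 1 & -- & $\bsw_n$\\
\hline
Device 3 & 2 & 2 & 2 & 2 & upload & 8\\
Device 2 & 1 & 2 & 2 & upload & & 5\\
Device 1 & 0 & 2 & upload & & & 2\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We gave a short proof of the theorem of Song and Jeon that step-wise batch allocation is
optimal for TDMA-based federated learning. The algorithm fills the slots of an iteration
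from the end backward, putting into each slot as much computation as the remaining upload
slots permit. This description proves optimality for every total batch size and for unequal
computing speeds, and it reduces the minimum iteration time to a count of passes.

\end{document}
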